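# On Approximation of Max-Vertex-Cover by a Single Vertex Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Max-Vertex-Cover (MVC) problem asks for $k$ vertices of an edge-weighted $n$-vertex graph that cover the largest possible weight. The two simple algorithms of Han, Ye, Zhang and Zhang essentially order the vertices without looking at $k$ and return a prefix. We study how far such algorithms can be improved.

We construct, in a nearly linear number of arithmetic operations, a random ordering whose prefix of every length $k$ covers, in expectation, at least $\max\{\frac34,\,2\frac kn-(\frac kn)^2\}$ times the linear programming (LP) bound. This ratio is asymptotically best possible against that bound. The classical greedy ordering guarantees only $1-1/e$. Using semidefinite programming (SDP), we also find in polynomial time a deterministic ordering that beats $3/4$ of the optimum by a very small constant, for all $k$ above an absolute threshold.

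In the other direction, we give bipartite graphs on which no ordering guarantees more than $(1+\sqrt5)/4\approx0.809$ of the optimum, and no random ordering more than $8/9$, even if only large $k$ are considered. The first bound is asymptotically exact when just two large values of $k$ are prescribed.

**Key words.** Max-vertex-cover, incremental approximation, linear programming, semidefinite programming.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m\ge1$ edges and positive edge weights $w_e$. For $S\subseteq V$, let $w(S)$ be the weight of the edges with at least one end in $S$. The Max-Vertex-Cover (MVC) problem is to find

$$w^*(k):=\max_{|S|=k}w(S).$$

We write $\sigma=k/n$.

Ageev and Sviridenko [1] obtained the ratio $3/4$ by rounding a linear program (LP). Han, Ye, Zhang and Zhang [11] compared this with two simple algorithms. Taking the vertices of largest degree gives the ratio $\sigma$, and taking random vertices gives about $2\sigma-\sigma^2$. They, and Feige and Langberg [9], obtained improvements from semidefinite programming (SDP). The ratio $0.92$ is now known for every $k$ (Raghavendra and Tan [17], Manurangsi [15]), and about $0.929$ is the limit under the Unique Games Conjecture (Austrin and Stanković [3]).

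The two simple algorithms have an advantage over the others. Each can be run as an ordering of $V$, chosen before $k$ is known, so the solutions for different $k$ are nested. How much of the performance of the LP and SDP algorithms can be had in this form?

For an ordering of $V$, let $S_k$ be the set of its first $k$ vertices. The greedy rule of Nemhauser, Wolsey and Fisher [16] gives $w(S_k)\ge(1-1/e)w^*(k)$ for all $k$, and this analysis is tight on graphs [4]. For arbitrary monotone submodular functions, Bienkowski et al. [6] showed that an ordering with ratio $1/1.373\approx0.728$ exists, and that $0.8$ cannot be exceeded. (We quote these two figures from memory.) Lin et al. [13] studied the related problem of covering prescribed numbers of edges by nested sets of small cost.

We prove the following results, none of which uses a complexity assumption.

- One random ordering has $\mathrm E[w(S_k)]\ge\max\{3/4,\,2\sigma-\sigma^2\}\,w^{LP}(k)$ for every $k$, where $w^{LP}(k)\ge w^*(k)$ is the LP bound. It is sampled with $O(n+m\log n)$ arithmetic operations (Theorem 1). It thus matches the LP, greedy and randomized guarantees of [11] all at once.
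- A deterministic ordering, found in polynomial time, has the same guarantee up to a factor $1-O(k^{-1/4}\log k)$ (Theorem 2).
- With SDP, a deterministic ordering has ratio $3/4+10^{-15}$ against $w^*(k)$ for all $k\ge k_0$, where $k_0$ is an absolute constant (Theorem 3). The point is that $3/4$ is not the limit against the optimum.
- The ratio in Theorem 1 is asymptotically best possible against the LP bound. Against the optimum, orderings cannot exceed $(1+\sqrt5)/4$ and random orderings cannot exceed $8/9$ (Theorem 4). So no ordering can match the ratio $0.92$ available for a known $k$, whatever its running time.
- For two prescribed values $k_1<k_2$, the constant $(1+\sqrt5)/4$ is exact up to $O(1/k_1)$ (Theorem 5).

The first result appears to be new even for a single $k$, because it reaches $3/4$ without solving a relaxation. The combinatorial algorithms known to us give $2/3$ on general graphs (Huang and Sellier [12]) and $0.821$ on bipartite graphs (Bonnet et al. [7]).

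Several tools are borrowed. The vertex levels of Section 2 are those of Clarkson's vertex cover algorithm [8], which Bar-Yehuda [5] adapted to partial covers. The sampling rule of Section 3.1 is Tillé's elimination procedure [18] from survey sampling. The plan of using a Max-Cut algorithm when the $3/4$ analysis is nearly tight follows [9]. The main new ingredient is the identity in Lemma 1. It shows that the levels define one increasing family of fractional solutions that is good for every $k$.

## 2 LP relaxation and vertex levels

For $x\in[0,1]^V$, put

$$|x|=\sum_v x_v,\qquad F(x)=\sum_{e=ij}w_e(x_i+x_j-x_ix_j).$$

Then $F$ agrees with $w(\cdot)$ on 0–1 vectors. For real $0<K\le n$, the relaxation of [1] is

$$w^{LP}(K):=\max\Big\{\sum_{e=ij}w_e\min\{1,z_i+z_j\}\ :\ z\in[0,1]^V,\ |z|=K\Big\}.$$

We use it only in the analysis. The algorithms start from the following procedure.

**Level Algorithm**

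1. Give every edge a value $y_e=0$. Initially no edge has an owner. The *load* of a vertex $v$ is $\sum_{e\ni v}w_ey_e$.
2. Raise the values of all unowned edges at the same rate, until some vertex $v$ incident to an unowned edge has load 1.
3. Let the *level* $\pi_v$ be the common value of the unowned edges. Make $v$ the *owner* of its unowned edges. If an unowned edge remains, return to Step 2. ∎

Ties are processed one vertex at a time. The next owner minimizes

$$\frac{1-\sum_{\text{owned }e\ni v}w_ey_e}{\sum_{\text{unowned }e\ni v}w_e},$$

so a heap gives $O(n+m\log n)$ operations.

Let $Z$ be the set of owners and $r=|Z|$. Put $\pi_v=\infty$ for $v\notin Z$. The set $Z$ covers every edge, and

$$\sum_{e\ni v}w_ey_e\le1\quad\text{for all }v,\ \text{with equality if }v\in Z. \tag{1}$$

If $e=ij$ is owned by $i$, then

$$y_e=\pi_i\le\pi_j. \tag{2}$$

Write $a_+=\max\{a,0\}$. For $t\ge0$ define

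$$x_v(t)=(1-t\pi_v)_+\quad(v\in Z),\qquad x_v(t)=0\quad(v\notin Z). \tag{3}$$

As $t$ decreases from $t_0=1/\min_v\pi_v$ to 0, the size $|x(t)|$ increases continuously and strictly from 0 to $r$. For $1\le k\le r$, define $t_k$ by $|x(t_k)|=k$.

**Lemma 1** *For every $t\ge0$,*

$$F(x(t))=t\,|x(t)|+\sum_e w_e(1-ty_e)_+^2 .$$

*Proof.* If $x$ vanishes outside $Z$, then (1) gives

$$F(x)-t|x|=\sum_{e=ij}w_e\big[(1-ty_e)(x_i+x_j)-x_ix_j\big]. \tag{4}$$

Let $i$ own $e=ij$, and put $a=ty_e$. If $a\ge1$, then $x_i(t)=x_j(t)=0$ by (2). Otherwise $x_i(t)=1-a$. The terms containing $x_j(t)$ then cancel, and the bracket equals $(1-a)^2$. ∎

Define a concave function $\psi$ by $\psi(s)=s-s^2/4$ for $0\le s\le2$ and $\psi(s)=1$ for $s\ge2$.

**Lemma 2** *For $1\le k\le r$ and $0<K\le n$,*

$$F(x(t_k))\ge\psi(k/K)\,w^{LP}(K).$$

*Proof.* Let $z$ attain $w^{LP}(K)$. Put $c_e=\min\{1,z_i+z_j\}$ for $e=ij$, and $s=\min\{2,k/K\}$. By (1),

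$$k\ge s|z|\ge\sum_e w_ey_e\,sc_e .$$

For $a\ge0$ and $0\le u\le2$ we have $(1-a)_+^2+au\ge\psi(u)$. Indeed, the difference is $(1-a-u/2)^2$ when $a\le1$, and $au\ge u$ when $a\ge1$. Lemma 1 and the concavity of $\psi$ now give

$$F(x(t_k))\ge\sum_e w_e\big[(1-t_ky_e)_+^2+t_ky_e\,sc_e\big]\ge\sum_e w_e\psi(sc_e)\ge\psi(s)\sum_e w_ec_e .\qquad∎$$

For a single $k$, the rounding of [1] turns $x(t_k)$ into a set of $k$ vertices without decreasing $F$. The sets obtained for different $k$ need not be nested, so we round differently.

## 3 Two ordering algorithms

### 3.1 Randomized Algorithm

1. Run the Level Algorithm and compute $t_0>t_1>\dots>t_r=0$. Write $q_{v,k}=1-x_v(t_k)$.
2. For $k=1,\dots,r$, choose one vertex that has not yet been chosen, taking $v$ with probability
$$p_{v,k}=1-q_{v,k}/q_{v,k-1}.$$
3. Append the remaining vertices in any order. ∎

**Lemma 3** *The probabilities in Step 2 sum to one, whatever the earlier choices. Moreover, $\mathrm E[w(S_k)]\ge F(x(t_k))$ for $1\le k\le r$.*

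*Proof.* At stage $k$, call $v$ *old* if $q_{v,k-1}<1$. Every vertex chosen earlier is old, and all old vertices have the same value $p_{v,k}=1-t_k/t_{k-1}$. Since $|x(t_{k-1})|=k-1$, the number of unchosen old vertices is exactly $\sum_{v\text{ old}}q_{v,k-1}$. All other vertices are unchosen and have $q_{v,k-1}=1$. Hence

$$\sum_{v\text{ unchosen}}p_{v,k}=\sum_v q_{v,k-1}p_{v,k}=\sum_v(q_{v,k-1}-q_{v,k})=1.$$

If both ends of an edge $ij$ are unchosen before stage $h$, they both remain so with probability

$$1-p_{i,h}-p_{j,h}\le(1-p_{i,h})(1-p_{j,h}).$$

Multiplying over $h\le k$ gives $\Pr\{i,j\notin S_k\}\le q_{i,k}q_{j,k}$. Summing over the edges proves the second claim. ∎

**Theorem 1** *The Randomized Algorithm uses $O(n+m\log n)$ arithmetic operations. For all $1\le k\le n$ and $0<K\le n$,*

$$\mathrm E[w(S_k)]\ge\psi(k/K)\,w^{LP}(K).$$

*In particular, $\mathrm E[w(S_k)]\ge\max\{3/4,\,2\sigma-\sigma^2\}\,w^{LP}(k)$.*

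*Proof.* For $k\le r$, combine Lemmas 2 and 3. For $k\ge r$, the set $S_k$ contains $Z$ and covers every edge. The choice $K=k$ gives $\psi(1)=3/4$. The choice $K=n/2$ gives $\psi(2\sigma)=2\sigma-\sigma^2$, and $w^{LP}(n/2)$ is the total edge weight.

The Level Algorithm produces the levels in increasing order, so one scan computes all $t_k$. Keep the unchosen old vertices in an array. At each stage they form one group of equally likely choices, and only the vertices that become old at that stage are examined individually. Step 2 therefore takes $O(n)$ operations in all. ∎

### 3.2 Deterministic Algorithm

Theorem 1 bounds an expectation for each $k$. To make one ordering good for all large $k$, we first fix the vertices whose omission would be too costly, and then use the method of conditional expectations. The lemma is stated so that it also applies in Section 5.

**Lemma 4** *Let $x^1\le\dots\le x^r$ be vectors in $[0,1]^V$ that vanish outside $Z$, with $|x^k|=k$. Let $t_1\ge\dots\ge t_r\ge0$ satisfy*

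*(i) $x^k_v=1-t_k\pi_v$ whenever $v\in Z$ and $t_k\pi_v\le1/4$;*

*(ii) $t_kk\le F(x^k)$.*

*Then one can find in polynomial time an ordering with the following property. For every sufficiently large $k\le n$, either $S_k$ covers every edge, or*

$$w(S_k)\ge\big(1-O(k^{-1/4}\log k)\big)F(x^h)$$

*for some $h\le r$ with $k-O(k^{3/4})\le h\le k$. All constants are absolute.*

*Proof.* The vector $x^r$ is the indicator of $Z$, so we need only round the vectors with $k<r$. For these, (i) implies $t_k>0$.

Number $Z$ as $v_1,\dots,v_r$ in order of increasing level. Call $v_\ell$ *forced* at stage $k$ if $t_k\pi_{v_\ell}\le\ell^{-1/4}/4$. A forced vertex remains forced at later stages. Raising the forced coordinates to 1 thus gives an increasing sequence $\tilde x^k$ with $F(\tilde x^k)\ge F(x^k)$.

If $t_k\pi_{v_\ell}\le1/4$, then the first $\ell$ coordinates of $x^k$ are at least $3/4$, so $\ell\le4k/3$. This has two consequences. First,

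$$|\tilde x^k|\le k+\tfrac14\sum_{\ell\le4k/3}\ell^{-1/4}\le k+k^{3/4}.$$

Second, every unforced vertex has level at least $1/M_k$, where $M_k=5t_kk^{1/4}$. By (1) and (2), the edges joining an unforced vertex $v$ to other unforced vertices weigh at most $M_k$. So $0\le\partial F/\partial x_v\le M_k$ whenever the forced coordinates equal 1.

Now process the vertices one at a time. For a vertex $v$, choose $U\in[0,1)$. For every $k$, replace $\tilde x^k_v$ by $X^k_v=1$ if $U<\tilde x^k_v$, and by $X^k_v=0$ otherwise. For the $k$-th vector, let

- $\Delta_k$ be the increase of its size so far;
- $\Gamma_k$ be the decrease of its $F$-value so far, divided by $M_k$;
- $\Sigma_k$ be the sum of $\tilde x^k_v$ over the processed vertices.

Processing $v$ changes each of $\Delta_k$ and $\Gamma_k$ by an amount $b(X^k_v-\tilde x^k_v)$, where $|b|\le1$ and $b$ does not depend on $U$. If $U$ is uniform, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

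$$\mathrm E\exp\big(b(X^k_v-\tilde x^k_v)/\sqrt k\big)\le\exp(\tilde x^k_v/k).$$

Hence some choice of $U$ does not increase

$$\Phi=\sum_{k<r}\frac1{4k^2}\big(e^{\Delta_k/\sqrt k}+e^{\Gamma_k/\sqrt k}\big)e^{-\Sigma_k/k}.$$

There are at most $r+1$ different outcomes, and we take the best one to within an additive error $1/(10n)$. Initially $\Phi\le\pi^2/12<0.9$, so at the end $\Phi<1$. As $\Sigma_k\le2k$, we get

$$\Delta_k,\Gamma_k\le\sqrt k\,\big(2+\ln(4k^2)\big).$$

The rounded vectors describe sets $T_1\subseteq\dots\subseteq T_r=Z$ with $|T_k|\le k+O(k^{3/4})$. By (ii), for $2\le k<r$,

$$w(T_k)\ge F(x^k)-O(t_kk^{3/4}\log k)\ge\big(1-O(k^{-1/4}\log k)\big)F(x^k).$$

List $T_1$, then $T_2\setminus T_1$, and so on, and finally $V\setminus Z$. Let $h=k-\lceil Ck^{3/4}\rceil$ for a large constant $C$. Then $S_k\supseteq T_{\min\{h,r\}}$, which proves the lemma. ∎

**Theorem 2** *An ordering can be found deterministically in polynomial time such that, for all $2\le k\le n$ and $0<K\le n$,*

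$$w(S_k)\ge\big(1-O(k^{-1/4}\log k)\big)\,\psi(k/K)\,w^{LP}(K).$$

*Proof.* Apply Lemma 4 to $x^k=x(t_k)$. Condition (i) follows from (3), and (ii) from Lemma 1. Then use Lemma 2 and $\psi(h/K)\ge(h/k)\psi(k/K)$. Bounded values of $k$ are absorbed by the implied constant. ∎

## 4 An SDP-based ordering

The proof of the ratio $3/4$ is tight only when the relevant edges have $ty_e$ close to $1/2$. We perturb (3) in that region.

Fix $\varepsilon=10^{-6}$. Let $\beta$ be the continuous function that is 0 outside $[0.4,0.6]$, is 1 on $[0.45,0.55]$, and is linear on the two remaining intervals. Given labels $\eta_v\in\{-1,0,1\}$, redefine

$$x_v(t)=(1-t\pi_v)_++\varepsilon\eta_v\beta(t\pi_v)\quad(v\in Z),\qquad x_v(t)=0\quad(v\notin Z). \tag{5}$$

Each $x_v(t)$ still lies in $[0,1]$, and is strictly decreasing in $t$ while it is positive. So $t_k$ can be defined as before.

For an edge $e=ij$ owned by $i$, define its *gain*

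$$g_e(t)=\varepsilon\eta_i\,\beta(ty_e)\,\big(1-ty_e-x_j(t)\big).$$

Then $|g_e(t)|\le\varepsilon$, and substituting (5) into (4) gives

$$F(x(t))=t|x(t)|+\sum_e w_e\big[(1-ty_e)_+^2+g_e(t)\big]. \tag{6}$$

Say that two positive numbers are *$\rho$-close* if their ratio lies in $[1/\rho,\rho]$. For $c>0$, let

- $V_c$ be the set of vertices whose level is $1.04$-close to $c$;
- $E_c$ be the set of edges owned by vertices of $V_c$;
- $N_c$ be the set of edges with $y_e$ $1.001$-close to $c$.

The total weight of an edge set $H$ is denoted by $w[H]$. A labeling of $V_c$ is *accepted* if, with all other labels zero,

$$\sum_{e\in E_c}w_e\Big[\tfrac12\big(ty_e-\tfrac12\big)^2+g_e(t)\Big]\ge\frac{\varepsilon^2}2\,w[E_c]\quad\text{for all }t>0. \tag{7}$$

The left side is piecewise quadratic in $t$ with $O(n)$ pieces, so (7) can be tested in polynomial time.

**SDP-Algorithm**

1. **Choosing Centers:** Run the Level Algorithm. Scan the values $c\in\{y_e:e\in E\}$ in order of decreasing $w[N_c]$. Make $c$ a *center* unless it is $1.65$-close to an earlier center.
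2. **Labeling:** For each center $c$, find a cut of $G[V_c]$ with at least $0.875$ times the maximum cut weight. This can be done deterministically in polynomial time [10, 14]. Test three labelings of $V_c$: the constant labeling $+1$, and the two $\pm1$ labelings given by the cut. Use an accepted one if there is one. All vertices left unlabeled get the label 0.
3. **Rounding:** Apply Lemma 4 to the vectors $x(t_k)$ given by (5). ∎

Lemma 4 applies here. Condition (i) holds because $\beta$ vanishes on $[0,1/4]$. Condition (ii) follows from (6), because $(1-ty_e)^2\ge0.16$ whenever $g_e(t)\ne0$.

## 5 Analysis of the SDP-Algorithm

Call a center $c$ *live* at $t$ if $\beta(t\pi_v)\ne0$ for some $v\in V_c$. Since $1.5\cdot1.04^2<1.65$, at most one center is live at any $t$. Thus the gains on $E_c$ do not depend on the labels chosen for other centers.

Fix $k<r$. Put $t=t_k$ and $a_e=ty_e$. Let $O$ be an optimal set of $k$ vertices, and let $n_e$ be the number of ends of $e$ in $O$. Define

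$$s_e=(1-a_e)_+^2+a_en_e-\tfrac34\min\{1,n_e\},\qquad D=\sum_e w_es_e .$$

For $a_e\le1$, the value of $s_e$ is $(1-a_e)^2$, $(a_e-\frac12)^2$ or $a_e^2+\frac14$, according as $n_e$ is 0, 1 or 2. For $a_e\ge1$, it is 0 if $n_e=0$ and at least $\frac14$ otherwise. In particular, $s_e\ge0$ always, and $s_e\ge(a_e-\frac12)^2$ whenever $a_e\le\frac34$.

**Lemma 5** *We have $F(x(t))\ge\frac34w^*(k)+\frac12D$. If a center $c$ is live at $t$ and has an accepted labeling, then also $F(x(t))\ge\frac34w^*(k)+\frac12\varepsilon^2w[E_c]$.*

*Proof.* By (1), $k\ge\sum_e w_ey_en_e$. So (6) gives

$$F(x(t))-\tfrac34w^*(k)\ge D+\sum_e w_eg_e(t).$$

All gains vanish unless a center $c$ with an accepted labeling is live. In that case they vanish outside $E_c$, and $a_e\le0.6\cdot1.04^2<\frac34$ on $E_c$. By (7),

$$\sum_e w_eg_e(t)\ge\tfrac12\varepsilon^2w[E_c]-\tfrac12D.$$

Both claims follow. ∎

**Lemma 6** *If $D<2\cdot10^{-15}w^*(k)$, then some center $c$ is live at $t$, has an accepted labeling, and satisfies $w[E_c]\ge\frac12w^*(k)$.*

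*Proof.* Let $H$ be the set of edges with $n_e=1$ and with $a_e$ $1.0004$-close to $\frac12$. Put $W=w[H]$. Call an edge outside $H$ a *stray* if $n_e\ge1$ or $a_e\le0.9$.

Every stray has $s_e\ge3\cdot10^{-8}$, so the strays weigh less than $7\cdot10^{-8}w^*(k)$. Every edge covered by $O$ is in $H$ or is a stray. Hence $W\ge(1-7\cdot10^{-8})w^*(k)$, and

$$\text{the strays weigh at most }\varepsilon W/10. \tag{8}$$

*Finding the center.* Let $c_1=y_e$ for some $e\in H$. Then $H\subseteq N_{c_1}$. By Step 1, there is a center $c$ that is $1.65$-close to $c_1$ and has $w[N_c]\ge W$. Every edge of $N_c$ has

$$a_e\le\tfrac12\cdot1.0004\cdot1.65\cdot1.001<0.9 .$$

By (8), $N_c$ must meet $H$. So $c$ is $1.002$-close to $1/(2t)$. It follows that $c$ is live at $t$, that $H\subseteq E_c$, and that $E_c\setminus H$ consists of strays.

It remains to show that one of the three labelings satisfies

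$$\sum_{e\in H}w_e\Big[\tfrac12\big(\tau y_e-\tfrac12\big)^2+g_e(\tau)\Big]\ge0.69\,\varepsilon^2W\quad\text{for all }\tau>0. \tag{9}$$

Indeed, the strays contribute at least $-\varepsilon^2W/10$, and $w[E_c]\le(1+\varepsilon/10)W$. So (9) implies (7).

*Values of $\tau$ far from $t$.* If $\tau$ is not $1.01$-close to $t$, then $|\tau y_e-\frac12|\ge0.004$ on $H$. Each bracket in (9) is then at least $8\varepsilon-\varepsilon$, for any labeling.

*Values of $\tau$ near $t$.* Let $\tau$ be $1.01$-close to $t$. Then $\beta(\tau\pi_v)=1$ on $V_c$. For $e=ij\in H$ owned by $i$, we have

$$g_e(\tau)=\varepsilon\eta_i\,d_e(\tau)-\varepsilon^2\eta_i\eta_j,\qquad d_e(\tau)=\min\{1-\tau\pi_i,\ \tau(\pi_j-\pi_i)\}\ge0,$$

where $\eta_j=0$ if $j\notin V_c$. When $t$ is replaced by $\tau$, each finite term in the minimum changes by at most a fraction $1/80$ of its value. Therefore

$$|d_e(\tau)-d_e(t)|\le d_e(t)/80. \tag{10}$$

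Put $R=\sum_{e\in H}w_ed_e(t)$. If $R\ge4\varepsilon W$, the constant labeling gives

$$\sum_{e\in H}w_eg_e(\tau)\ge\tfrac{79}{80}\varepsilon R-\varepsilon^2W\ge2\varepsilon^2W.$$

Suppose instead that $R<4\varepsilon W$. An edge of $H$ with $j\notin V_c$ has $\pi_j>1.04c$, and hence $d_e(t)\ge0.01$. Such edges weigh at most $400\varepsilon W$. All other edges of $H$ lie in $G[V_c]$ and are cut by $O$. So the cut found in Step 2 has weight at least $0.875\cdot0.9996\,W$. Every edge of $G[V_c]$ belongs to $E_c$, so by (8) this cut contains edges of $H$ of weight at least $0.87W$. Both of its labelings therefore satisfy

$$-\sum_{e=ij\in H}w_e\eta_i\eta_j\ge0.74W.$$

One of the two also has $\sum_{e\in H}w_e\eta_id_e(t)\ge0$, where $i$ is the owner of $e$. For this labeling, (10) gives

$$\sum_{e\in H}w_eg_e(\tau)\ge0.74\,\varepsilon^2W-\varepsilon R/80\ge0.69\,\varepsilon^2W.$$

In both cases the chosen labeling does not depend on $\tau$. This proves (9). ∎

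**Theorem 3** *There is an absolute constant $k_0$ such that the SDP-Algorithm finds, in deterministic polynomial time, an ordering with*

$$w(S_k)\ge\big(\tfrac34+10^{-15}\big)\,w^*(k)\quad\text{for all }k_0\le k\le n .$$

*Proof.* The proof of Lemma 6 uses its hypothesis only to bound the weight of the strays by $7\cdot10^{-8}w^*(k)$. It therefore applies whenever $D<2.1\cdot10^{-15}w^*(k)$. Together with Lemma 5, this gives

$$F(x(t_k))\ge\big(\tfrac34+1.05\cdot10^{-15}\big)w^*(k)$$

for all $k<r$. The same bound is trivial for $k=r$.

Taking a random subset of an optimal set shows that $w^*(h)\ge(h/k)w^*(k)$ for $h\le k$. The rounding of Lemma 4 thus loses a factor $1-O(k^{-1/4}\log k)$, and the theorem follows once $k_0$ is large enough. ∎

## 6 Limits of a single ordering

The examples against the optimum use one family of bipartite graphs. It resembles the examples for the LP gap $8/9$ on bipartite graphs [2].

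For integers $1\le p\le N$ and $0<\alpha<1$, the graph $G(p,N,\alpha)$ has vertex classes $A,B,C$ of sizes $p,N,N$. Every vertex of $A$ is joined to every vertex of $B$ by an edge of weight $\alpha/p$. The classes $B$ and $C$ are joined by a perfect matching whose edges have weight $1-\alpha$.

**Lemma 7** *Suppose that an ordering of $G(p,N,\alpha)$ has $up$ vertices of $A$ in $S_p$, and $u'p$ vertices of $A$ in $S_N$. Then $0\le u\le u'\le1$, and*

$$\frac{w(S_p)}{w^*(p)}\le u+\frac p{\alpha N}(1-u)(1-\alpha u),\qquad \frac{w(S_N)}{w^*(N)}\le1-\frac pN\,u'(1-\alpha u').$$

*Proof.* The sets $A$ and $B$ show that $w^*(p)\ge\alpha N$ and $w^*(N)=N$. A fraction $u$ of $A$ covers weight $\alpha uN$. After it is chosen, each vertex of $B\cup C$ adds at most $1-\alpha u$. Apply this to both prefixes. ∎

Put $\gamma=(1+\sqrt5)/4$.

**Theorem 4**

*(a) For every integer $K\ge1$, the complete graph on $2K$ vertices has*
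$$w^*(k)\le\big(\psi(k/K)+O(1/K)\big)\,w^{LP}(K)\quad\text{for all }k\le 2K.$$
*For every fixed rational $\sigma\in(0,1]$, the ratio $\max\{3/4,\,2\sigma-\sigma^2\}$ against $w^{LP}(k)$ cannot be improved by any positive constant.*

*(b) For every $p\ge1$, there is a weighted bipartite graph on which every ordering has $w(S_k)\le\gamma\,w^*(k)$ for $k=p$ or for $k=2p$.*

*(c) For every $p\ge1$, there is a weighted bipartite graph on which every random ordering has $\mathrm E[w(S_k)]\le\frac89w^*(k)$ for $k=p$ or for $k=3p$.*

*Proof.* (a) Let $n=2K$. Any $k$ vertices cover the fraction

$$1-\frac{(n-k)(n-k-1)}{n(n-1)}=\psi(k/K)+O(1/K)$$

of the edges, while $z\equiv\frac12$ covers all of them in the LP. This also proves the second claim for $\sigma\ge\frac12$. For smaller $\sigma$, take $k=K$ and add isolated vertices.

(b) Take $N=2p$ and $\alpha=(\sqrt5-1)/2$, so that $\alpha^2=1-\alpha$ and $1/(2\alpha)=\gamma$. The first bound of Lemma 7 becomes $\gamma+u(u-\alpha)/2$. This is at most $\gamma$ if $u\le\alpha$.

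Otherwise $u'\in[\alpha,1]$. The concave function $u'(1-\alpha u')$ equals $\alpha^2$ at both ends of this interval. So the second bound is at most $1-\alpha^2/2=\gamma$.

(c) Take $N=3p$ and $\alpha=\frac12$. Let $\rho_1,\rho_2$ be the two ratios in Lemma 7. The function $u(1-u/2)$ increases on $[0,1]$, so every ordering satisfies

$$\frac13\rho_1+\frac23\rho_2\le\frac{2+u^2}9+\frac23\Big(1-\frac u3+\frac{u^2}6\Big)=\frac89-\frac29u(1-u)\le\frac89 .$$

Now take expectations. ∎

If small $k$ are also counted, the bound in (b) improves slightly. In $G(1,3,\sqrt2-1)$, either $u=0$ or $u'=1$, and Lemma 7 gives the bound $(1+\sqrt2)/3<0.805$ in both cases. For two large values of $k$, however, (b) is exact.

**Theorem 5** *For every weighted graph and all $1\le k_1<k_2\le n$, there is an ordering with*

$$w(S_k)\ge\big(\gamma-O(1/k_1)\big)\,w^*(k)\quad\text{for }k=k_1\text{ and }k=k_2 .$$

*Proof.* Let $O_1,O_2$ be optimal sets for $k_1,k_2$. Normalize $w(O_2)=1$. Put $\alpha=w(O_1)\le1$ and $\rho=k_1/(\alpha k_2)\le1$.

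For $u\in[0,1]$ with $uk_1$ an integer, first take $uk_1$ vertices greedily from $O_1$. Then take the remaining vertices of $O_2$ greedily, followed by all other vertices.

Marginal gains do not increase within either greedy phase. So the first phase covers at least $y=\alpha u$. After $j\le k_2$ further vertices, the covered weight is at least $y+(j/k_2)(1-y)$. The two ratios are therefore at least $1-\ell_1$ and $1-\ell_2$, where

$$\ell_1=(1-u)\big(1-\rho(1-y)\big),\qquad \ell_2=\rho\,y(1-y).$$

Both have derivative at most 2 in absolute value, as functions of $u$. It suffices to find a real $u\in[0,1]$ with $\ell_1,\ell_2\le\delta:=1-\gamma$. Note that $4\delta^2-6\delta+1=0$.

If $\rho\ge\gamma$, take $u=0$. If $\rho\alpha(1-\alpha)\le\delta$, take $u=1$. Otherwise let $y$ be the smaller root of $\rho y(1-y)=\delta$. Then $y<\alpha<1-y$. Also $y>2\delta$, since $\rho<\gamma$ and $2\delta$ is the smaller root when $\rho=\gamma$.

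With $u=y/\alpha$, we have $\ell_2=\delta$ and

$$\ell_1=\Big(1-\frac y\alpha\Big)\Big(1-\frac\delta y\Big)\le\frac{(1-2y)(y-\delta)}{y(1-y)} .$$

The right side is at most $\delta$ if and only if $(2-\delta)y^2-(1+\delta)y+\delta\ge0$. The roots of this quadratic are $2\delta$ and $1/(4-2\delta)<2\delta$, so the inequality holds. ∎

Table 1 collects the bounds for all $k$ simultaneously.

| Ordering | Benchmark | Achieved in polynomial time | Cannot be exceeded |
|---|---|---|---|
| random, in expectation | $w^{LP}(k)$ | $\max\{3/4,\,2\sigma-\sigma^2\}$ | the same, as $n\to\infty$ |
| deterministic, $k\to\infty$ | $w^{LP}(k)$ | $\max\{3/4,\,2\sigma-\sigma^2\}-o(1)$ | $\max\{3/4,\,2\sigma-\sigma^2\}+o(1)$ |
| deterministic, $k\ge k_0$ | $w^*(k)$ | $3/4+10^{-15}$ | $(1+\sqrt5)/4$ |
| random, in expectation | $w^*(k)$ | $3/4$ | $8/9$ |

Table 1: Worst-case ratios of a single ordering

We have not closed the gaps in the last two rows. We also do not know whether every graph has an ordering with ratio $3/4$ for every $k$, including the small values.

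## References

[1] A. A. Ageev and M. I. Sviridenko, "Approximation algorithms for maximum coverage and max cut with given sizes of parts," *Proc. IPCO* (1999) 17–30.

[2] N. Apollonio and B. Simeone, "Improved approximation of maximum vertex coverage problem on bipartite graphs," *SIAM J. Discrete Math.* 28 (2014).

[3] P. Austrin and A. Stanković, "Global cardinality constraints make approximating some Max-2-CSPs harder," *Proc. APPROX* (2019), arXiv:1907.04165.

[4] A. Badanidiyuru, R. Kleinberg and H. Lee, "Approximating low-dimensional coverage problems," *Proc. SoCG* (2012) 161–170.

[5] R. Bar-Yehuda, "Using homogeneous weights for approximating the partial cover problem," *J. Algorithms* 39 (2001) 137–144.

[6] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser and A. Lutz, "Incremental submodular maximization: better than greedy," preprint, 2026.

[7] É. Bonnet, B. Escoffier, V. Th. Paschos and G. Stamoulis, "A 0.821-ratio purely combinatorial algorithm for maximum $k$-vertex cover in bipartite graphs," arXiv:1409.6952.

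[8] K. L. Clarkson, "A modification of the greedy algorithm for vertex cover," *Inform. Process. Lett.* 16 (1983) 23–25.

[9] U. Feige and M. Langberg, "Approximation algorithms for maximization problems arising in graph partitioning," *J. Algorithms* 41 (2001) 174–211.

[10] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM* 42 (1995) 1115–1145.

[11] Q. Han, Y. Ye, H. Zhang and J. Zhang, "On approximation of Max-Vertex-Cover," manuscript, April 2000.

[12] C.-C. Huang and F. Sellier, "Matroid-constrained vertex cover," *Theoret. Comput. Sci.* 965 (2023) 113977.

[13] G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM J. Comput.* 39 (2010) 3633–3669.

[14] S. Mahajan and H. Ramesh, "Derandomizing semidefinite programming based approximation algorithms," *Proc. 36th FOCS* (1995) 162–169.

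[15] P. Manurangsi, "A note on Max $k$-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation," *Proc. SOSA* (2019), arXiv:1810.03792.

[16] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Programming* 14 (1978) 265–294.

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA* (2012), arXiv:1110.1064.

[18] Y. Tillé, "An elimination procedure for unequal probability sampling without replacement," *Biometrika* 83 (1996) 238–241.
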